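# Quantile regression of the single-index coefficient model when the error density has a power zero or a square-integrable pole

Claude

*Autonomous unpublished manuscript*

**Abstract** Root-$n$ theory for the index of the quantile single-index coefficient model requires a positive and finite error density at the quantile. This paper allows the density to be $|t|^\alpha$ times a positive Lipschitz factor near the quantile, for any $\alpha>-1/2$. The factor may depend on the covariates without any smoothness. For bounded nondegenerate covariates and nonconstant coefficient functions of known Hölder order $s\ge2$, we construct an asymptotically normal estimator of the index and prove that its rate $n^{-\kappa}$ is minimax up to logarithmic factors. The exponent is $\kappa=(2s+1)/\{2s(1+\alpha)+2\}$ for nonzero $\alpha\le1$, $\kappa=1/2$ for $\alpha=0$, and $\kappa=2/(3+\alpha)$ for $\alpha>1$. Hence a zero of order less than one permits estimation faster than root-$n$. For $-1/2<\alpha<1$, the same limit law is obtained without knowing $\alpha$.

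**Keywords** Single-index coefficient model · Quantile regression · Asymptotic normality · Nonregular estimation · Minimax rate

## 1 Introduction

Let $Y$ be a response and $W=(X,Z)$ a vector of covariates, where $X\in\mathbb R^p$, $p\ge2$, and $Z\in\mathbb R^d$ has first coordinate one. At a fixed level $\tau\in(0,1)$, the quantile single-index coefficient model (SICM) is

$$Y=g(X^T\theta)^TZ+\varepsilon,\qquad P(\varepsilon<0\mid W)=\tau. \tag{1}$$

The vector function $g$ is unknown, and the index satisfies $|\theta|=1$, $\theta_1>0$. The mean regression version was studied by Xia and Li (1999).

Zhao, Zhang, Lv and Liu (2017, Theorem 1) state that a minimizer of an averaged local check loss is root-$n$ asymptotically normal, for twice differentiable $g$ and a Lipschitz error density. Zhao, Lian and Liang (2017) treated the same model by splines. For $d=1$, see Wu et al. (2010), Kong and Xia (2012) and Ma and He (2016). More recently, Li and Lv (2018) allowed several indices of growing dimension, and Luo et al. (to appear) constructed locally efficient estimators in a partially linear single-index model. To our knowledge, this literature takes the error density at the quantile to be positive and finite.

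That assumption fails if the quantile separates two groups of responses, or if the responses accumulate at it. We replace it by

$$f(t\mid w)=|t|^\alpha a(t,w)\quad\text{for }t\text{ near }0, \tag{2}$$

where $f$ is the conditional error density and the unknown factor $a$ is positive and Lipschitz in $t$. The regular case is $\alpha=0$.

Such densities are well studied in other models. In linear regression, the check loss gives the rate $n^{-1/(2+2\alpha)}$ (Knight 1998). Likelihood methods can exploit singularities in parametric families (Ibragimov and Has'minskii 1981; Smith 1994; Chernozhukov and Hong 2004). For $\alpha>1$, the exponent $2/(3+\alpha)$ is familiar from endpoint estimation (Hall 1982). With one-sided errors, a regression function of smoothness $s$ can be estimated with exponent $s/\{s(1+\alpha)+1\}$ (Jirak et al. 2014). Closest in spirit is the work of Reiß and Selk (2017), who obtained the exponent $(2s+1)/(2s+2)$ for linear functionals of a support boundary at which the density jumps. None of these results covers the index in (1).

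In this paper, asymptotic normality of an index estimator is extended from $\alpha=0$ to every $\alpha>-1/2$, which is the range in which (2) is locally square integrable. We assume bounded nondegenerate covariates, a density for $X$, and a nonconstant $g$ of known Hölder order $s\ge2$. Up to logarithmic factors the estimator has the rate $n^{-\kappa}$, where

$$\kappa=\begin{cases}\dfrac{2s+1}{2s(1+\alpha)+2},&-1/2<\alpha\le1,\ \alpha\ne0,\\[2mm] 1/2,&\alpha=0,\\[1mm] 2/(3+\alpha),&\alpha>1.\end{cases} \tag{3}$$

We also prove that no estimator has a better minimax exponent.

For every $\alpha\neq0$ in this range, $\kappa$ exceeds the exponent of the check loss in a linear model. For example, $s=2$ and $\alpha=1/2$ give $5/8$ instead of $1/3$. For nonzero $\alpha<1$, the rate is faster than root-$n$ and depends on $s$. In contrast to the regular case, not knowing $g$ then costs a power of $n$.

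Section 2 describes the estimator. Section 3 gives its limit law and the lower bound, and Section 4 treats unknown $\alpha$. The conditions A.1–A.3 and all proofs are in the Appendix.

## 2 Estimation methodology

We observe $n$ independent copies of $(W,Y)$. In this section $\alpha$, $s$ and the constants $c_0,C_0$ of A.1–A.3 are known. Write

$$U=X^T\theta,\quad q(w)=g(x^T\theta)^Tz,\quad a(w)=a(0,w),\quad \psi_\tau(t)=\tau-I(t<0).$$

Let $\mathbb B$ be the unit ball of $\mathbb R^p$ and $k=\lceil s\rceil-1$. The parameter sets $\Theta$ and $\mathcal H$ for $\theta$ and $g$ are defined in A.2.

If a fitted surface misses $q(w)$ by $\Delta$, the sign score $\psi_\tau$ has conditional mean of order $|\Delta|^{1+\alpha}$. For $\alpha\ne0$ this is not linear in $\Delta$, so a linear projection does not remove the error made in estimating $g$. We therefore change the score. By Lemma 1, for $\alpha\neq0$ there is an odd function $\varphi\in C_c^\infty(\mathbb R)$ such that, with $\chi=\varphi'$,

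$$\int\varphi(t-x)|t|^\alpha dt=-x,\qquad \int\chi(t-x)|t|^\alpha dt=1,\qquad |x|\le1. \tag{4}$$

For $\alpha=0$, let $\chi\in C_c^\infty(\mathbb R)$ have integral one.

Put $\gamma=1+\alpha$ if $\alpha\ne0$ and $\gamma=2$ if $\alpha=0$. Define

$$\rho=\Big(\frac{\log n}{n}\Big)^{s/(s\gamma+1)},\qquad 
\ell=\begin{cases}\rho\log n,&\alpha\le1,\ \alpha\ne0,\\ 1,&\alpha=0,\\ n^{-1/(3+\alpha)}/\log n,&\alpha>1,\end{cases}$$

and set $\delta=(n\ell^{\alpha-1})^{-1/2}$ and $b=\delta/(\rho\log n)$. The score is $\varphi_n(t)=\ell^{-\alpha}\varphi(t/\ell)$ if $\alpha\ne0$, and $\varphi_n=\psi_\tau$ if $\alpha=0$. The weight is $\chi_n(t)=b^{-1-\alpha}\chi(t/b)$.

Initial values are obtained from pairwise tests. Take a set $S\subset\mathbb B$, a finite family $\mathcal N$ of functions $S\to\mathbb R^d$, a resolution $r>0$ and a small constant $c_*\le1/4$. For $v_1,v_2\in\mathcal N$, let $q_j=v_j(x)^Tz$ and $\Lambda=|q_1-q_2|$. Set $T_{v_1v_2}(w,y)=0$ if $x\notin S$ or $\Lambda\le C_0r/c_*$. Otherwise set

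$$T_{v_1v_2}=\begin{cases}(q_2-q_1)\,\psi_\tau\{y-(q_1+q_2)/2\},&\alpha=0\text{ or }\Lambda>c_0/2,\\ \operatorname{sign}(\alpha)\{I(|y-q_1|\le c_*\Lambda)-I(|y-q_2|\le c_*\Lambda)\},&\text{otherwise}.\end{cases} \tag{5}$$

Let $\operatorname{dist}(v_1,v_2)=\int_S|v_1-v_2|^\gamma dx$. Let $\operatorname{rad}(v_1)$ be the largest value of $\operatorname{dist}(v_1,v_2)$ over those $v_2$ for which the sample mean of $T_{v_1v_2}$ is nonnegative. The *selected function* $\hat v$ minimizes $\operatorname{rad}$ over $\mathcal N$.

Split the sample into six parts of size $\lfloor n/6\rfloor$, with empirical measures $\mathbb P_1,\dots,\mathbb P_6$.

- **Step 1.** On part 1, select with $S=\mathbb B$ and $r=\rho$. The family $\mathcal N$ is a smallest $\rho$-net, in supremum norm, contained in $\{g_1(x^T\vartheta):g_1\in\mathcal H,\vartheta\in\Theta\}$. Let $\tilde\theta$ be the index of the selected function.

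- **Step 2.** Divide $[-1/2,1/2]$ into $\lceil\rho^{-1/s}\rceil$ intervals of equal length $H$. For each interval $I$, select on part 2 with $S=\{x\in\mathbb B:x^T\tilde\theta\in I\}$ and $r=C_*\rho$, where $C_*$ is a large constant. The candidates are functions of $x^T\tilde\theta$, forming a smallest $\rho$-net of the $\mathbb R^d$-valued polynomials of degree at most $k$ bounded by $2C_0$ on $I$. The selected polynomials make up a piecewise polynomial $\tilde g$.

- **Step 3.** Divide each interval into $\lceil H(\delta/\log n)^{-1/s}\rceil$ equal bins. Denote their length by $h$ and their left endpoints by $u_j$. Put $\tilde u=x^T\tilde\theta$, and let $I_j$ indicate that $\tilde u$ lies in bin $j$. Let the columns of $Q$ be an orthonormal basis of $\tilde\theta^\perp$. On bin $j$ define
$$\tilde q=\tilde g(\tilde u)^Tz,\qquad \tilde D=\{\tilde g'(\tilde u)^Tz\}Q^Tx,\qquad V=\big(\{(\tilde u-u_j)/h\}^l\big)_{l=0}^k\otimes z .$$
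Evaluate $\varphi_n$ and $\chi_n$ at $y-\tilde q(w)$, and set all functions to zero when $|\tilde u|>1/2$. Compute
$$\hat A_j=\mathbb P_3(\chi_nVV^TI_j),\qquad \hat B_j=\mathbb P_3(\chi_nV\tilde D^TI_j),\qquad \hat\Pi_j=\hat A_j^{-1}\hat B_j,$$
$$\hat R=\tilde D-\sum_j\hat\Pi_j^TVI_j,\qquad \hat J=\mathbb P_3(\chi_n\hat R\tilde D^T),$$
using generalized inverses if necessary. Let $\theta^{\rm new}$ be the unit vector in the direction of
$$\tilde\theta+Q\hat J^{-1}\mathbb P_4(\varphi_n\hat R). \tag{6}$$

- **Step 4.** Repeat Step 3 once on parts 5 and 6, with $\theta^{\rm new}$ in place of $\tilde\theta$ and the same $\tilde g$.

- **Step 5.** Carry out Steps 1–4 for each cyclic shift of the parts. The normalized average of the results is $\hat\theta$.

*Remark 1* Selection by tests follows Birgé (2006). Step 3 combines partialling out (Robinson 1988) with a split-sample one-step correction (Schick 1986). The features specific to (2) are the exact linearization (4) and the separate windows for the score and the weight. Step 1 is an exhaustive search, and no claim of computational efficiency is made.

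## 3 Asymptotic properties

Let $D=\{g'(U)^TZ\}X$ and define

$$\Pi(U)=E\{a(W)ZZ^T\mid U\}^{-1}E\{a(W)ZD^T\mid U\},\qquad R=\{D-\Pi(U)^TZ\}I(|U|\le1/2).$$

Put $\mathcal G=E\{a(W)RR^T\}$, $\mathcal G_0=E(RR^T)$ and, for $\alpha\ne0$, $\sigma^2=\int\varphi(t)^2|t|^\alpha dt$. The Moore–Penrose inverse of $\mathcal G$ is denoted by $\mathcal G^+$.

**Theorem 1** *Suppose that A.1–A.3 hold with known $\alpha>-1/2$, $s\ge2$, $c_0$ and $C_0$. Take $c_*$ small enough and $C_*$ large enough. Then $\mathcal G$ has rank $p-1$, and*

$$\sqrt{n\ell^{\alpha-1}}\,(\hat\theta-\theta)\xrightarrow{\mathcal L}N(0,\Sigma),\qquad 
\Sigma=\begin{cases}\sigma^2\mathcal G^+,&\alpha\ne0,\\ \tau(1-\tau)\mathcal G^+\mathcal G_0\mathcal G^+,&\alpha=0.\end{cases} \tag{7}$$

*Moreover, $\hat\theta-\theta=O_p(\delta)$ uniformly over the laws satisfying A.1–A.3. Here $\delta=O\{n^{-\kappa}(\log n)^C\}$ for a constant $C$, with $\kappa$ as in (3).*

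*Remark 2* The root-$n$ limit at $\alpha=0$ is not new. If $a(W)$ is a function of $U$, and $X$ and $Z$ are independent given $U$, then $\mathcal G$ and $\mathcal G_0$ reduce to the matrices of Zhao, Zhang, Lv and Liu (2017), apart from the trimming. A generalized inverse is needed because $\theta^TR=0$. The proof shows that $Q\hat J^{-1}Q^T$ is consistent for $\mathcal G^+$, so (7) gives Wald intervals when $\alpha\ne0$.

For the lower bound, fix a covariate law satisfying A.1, a pair $(\theta^*,g^*)$, and a density $f^*(t)=|t|^\alpha a^*(t)$ with $\tau$-quantile zero. Assume that $\log a^*$ has bounded first and second derivatives on $\mathbb R$. An example is $a^*(t)\propto\exp[-\{1+(t-t_\tau)^2\}^{1/2}]$ for a suitable $t_\tau$. Assume also that the bounds in A.2 and A.3 hold for $\theta^*,g^*,a^*$ with a larger $c_0$ and a smaller $C_0$, the domains being unchanged.

**Theorem 2** *Let $\alpha>-1/2$ and $s\ge2$, and fix the objects above. Put $r_n=n^{-\kappa}$ if $\alpha\ne1$, and $r_n=(n\log n)^{-1/2}$ if $\alpha=1$. There is $c>0$ such that, for all large $n$,*

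$$\inf_{\check\theta}\ \sup_P\ P(|\check\theta-\theta|\ge cr_n)\ge\tfrac14 .$$

*The infimum is over all estimators, and the supremum is over the laws satisfying A.1–A.3 with the given covariate law. If $\alpha\le1$, the bound holds even when $\varepsilon$ is known to be independent of $W$ with density $f^*$.*

*Remark 3* Suppose that $\alpha<1$, $\alpha\neq0$, and $g$ is known. Apply Lemma 2 and the first part of the proof of Lemma 3 to a net of $\Theta$ alone. This gives the rate $(\log n/n)^{1/(1+\alpha)}$. Since $\kappa<1/(1+\alpha)$, Theorem 2 shows that an unknown $g$ costs a power of $n$ at every finite smoothness $s\ge 2$.

## 4 Unknown order of the singularity

Suppose now that $\alpha$ is only known to lie in $(-1/2,1)$. Split the sample into nine parts. For a fitted surface $\bar q$, let $N(t)$ count the observations of a given part with $|X|\le1/2$ and $|Y-\bar q(W)|\le t$. In the spirit of Pickands (1975), define

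$$\bar\alpha(\bar q,t)=\log_2\{N(2t)/N(t)\}-1 .$$

Obtain $\bar q$ by minimizing the check loss over $\Theta\times\mathcal H$ on part 7. On part 8 compute $\alpha_1=\bar\alpha(\bar q,n^{-1/(4p+12)})$.

If $|\alpha_1|\le1/\log n$, run Steps 1–4 with $\alpha=0$. Otherwise use $\alpha_1$ in Steps 1 and 2 and in the definitions of $\rho,\ell,\delta,b$. Then compute $\alpha_2=\bar\alpha(\tilde q,\rho^{1/2})$ on part 9, and use $\alpha_2$ in $\varphi_n$ and $\chi_n$ for Steps 3 and 4. If an exponent is inadmissible, return any unit vector. Finally, average over the nine cyclic shifts and normalize, to obtain $\hat\theta^{\rm ad}$.

**Theorem 3** *Suppose that A.1–A.3 hold with known $s\ge2$, $c_0$, $C_0$ and unknown $\alpha\in(-1/2,1)$. For $c_*$ and $C_*$ chosen as suitable functions of the working exponent, (7) holds for $\hat\theta^{\rm ad}$.*

Thus one estimator is root-$n$ normal in the regular case and converges faster when a singularity in this range is present. The exact logarithmic factors, the range $\alpha\le-1/2$, and adaptation to $s$ or to $\alpha\ge1$ are not settled here.

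## Appendix

Fix $0<c_0<1<C_0$, $s\ge2$ and $\alpha>-1/2$. In addition to (1), the following conditions are used.

- **A.1** $|X|\le C_0$, $|Z|\le C_0$ and $E(ZZ^T\mid X)\succeq c_0I$. The vector $X$ has a density that is at most $C_0$ everywhere and at least $c_0$ on $\mathbb B$.
- **A.2** $\theta\in\Theta=\{\vartheta:|\vartheta|=1,\vartheta_1\ge c_0\}$, $g\in\mathcal H$, and $\max_{|u|\le1/4}|g'(u)|\ge c_0$. Here $\mathcal H$ consists of the functions on $[-C_0,C_0]$ whose derivatives of orders $0,\dots,k$ are bounded by $C_0$, and whose $k$th derivative is $(s-k)$-Hölder with constant $C_0$.
- **A.3** For every $w$, the conditional law of $\varepsilon$ has density $|t|^\alpha a(t,w)$ on $[-c_0,c_0]$. On that interval, $c_0\le a(t,w)\le C_0$ and $|a(t,w)-a(0,w)|\le C_0|t|$.

*Remark 4* No continuity in the covariates is required of $a$, of the design density or of any conditional moment. Apart from (1), the error law is unrestricted outside $[-c_0,c_0]$. The components of $Z$ may be discrete, but those of $X$ may not.

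Below, $c$ and $C$ are positive constants that may change between occurrences. They depend only on $c_0,C_0,p,d,s,\alpha,\tau$ and on the fixed functions and tuning constants. We write $P$ for integration over a new observation, with estimated quantities held fixed.

We use one entropy bound. The logarithm of the $\epsilon$-covering number of $\mathcal H$ in supremum norm is at most $C\epsilon^{-1/s}$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Adding a net of $\Theta$ gives the same bound for the family in Step 1.

**Lemma 1** *For every $\alpha>-1$, $\alpha\ne0$, there is an odd $\varphi=\varphi_\alpha\in C_c^\infty(\mathbb R)$ satisfying (4). For $0<|\alpha|<1$, these functions have a common support and depend continuously on $\alpha$ in $C^1$.*

*Proof* The starting identity is classical in potential theory (Pólya and Szegő 1931); we include a derivation. Let $0<\alpha<1$, $|x|<1$ and $\omega(t)=(1-t^2)^{-(1+\alpha)/2}I(|t|<1)$. The substitution $t=(x+y)/(1+xy)$ gives

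$$\int\operatorname{sign}(t-x)|t-x|^{\alpha-1}\omega(t)\,dt=(1-x^2)^{(\alpha-1)/2}\int\operatorname{sign}(y)|y|^{\alpha-1}\omega(y)\,dy=0.$$

Hence $\int|t-x|^\alpha\omega(t)dt$ equals the constant $c_\alpha=\int|t|^\alpha\omega(t)dt$. Writing $t=(t-x)+x$, we see that $\int|t-x|^\alpha t\omega(t)dt$ has derivative $-\alpha c_\alpha$. It vanishes at zero, so

$$\int|t-x|^\alpha t\,\omega(t)\,dt=-\alpha c_\alpha x .$$

Both sides are analytic on $|\operatorname{Re}\alpha|<1$, so this also holds for $-1<\alpha<0$.

Put $\phi(t)=-t\omega(t)/(\alpha c_\alpha)$. The function $2^{-\alpha}\phi(t/2)$ satisfies the first identity in (4) for $|x|<2$. Convolve it with a fixed even smooth density supported in $(-1,1)$. This gives $\varphi_\alpha$ for $0<|\alpha|<1$, with the stated continuity.

For $\alpha=1$, take half the second derivative of an odd $C_c^\infty$ function equal to $t$ on $[-1,1]$. For $\alpha=2$, take any odd $C_c^\infty$ function with $\int t\varphi(t)dt=-1/2$. For the remaining $\alpha>1$, define $\varphi_\alpha=\varphi_{\alpha-2}''/\{\alpha(\alpha-1)\}$ recursively and integrate by parts twice. The second identity in (4) follows by differentiating the first. □

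**Lemma 2** *Let $S$ and $\mathcal N$ be nonrandom, with the members of $\mathcal N$ bounded by $2C_0$. Suppose that some $v_0\in\mathcal N$ satisfies $\sup_S|v_0(x)-g(x^T\theta)|\le r$. If $c_*$ is small enough, then with probability at least $1-n^{-2}$,*

$$\operatorname{dist}(\hat v,v_0)\le C\{r^\gamma\operatorname{vol}(S)+n^{-1}\log(n|\mathcal N|)\}.$$

*Proof* Fix $v\in\mathcal N$ and put $T=T_{v_0v}$. Where (5) applies, $|q_1-q|\le c_*\Lambda$. We claim that at such $w$,

$$E(T\mid w)\le-c\Lambda^\gamma,\qquad E(T^2\mid w)\le C\Lambda^\gamma. \tag{8}$$

In the first case of (5), the midpoint lies at least $\Lambda/4$ from $q$, on the side of $q_2$. The mean is therefore at most $-c\Lambda\min(\Lambda,1)^{1+\alpha}$, and the second moment is at most $\Lambda^2$. This gives (8), because $\Lambda$ is bounded and either $\alpha=0$ or $\Lambda>c_0/2$.

In the second case, the interval around $q_1$ lies within $2c_*\Lambda$ of $q$, so its probability is of exact order $(c_*\Lambda)^{1+\alpha}$. The interval around $q_2$ lies at distances between $\Lambda/2$ and $3\Lambda/2$ from $q$, so its probability is of exact order $c_*\Lambda^{1+\alpha}$. The implied constants do not depend on $c_*$. For small $c_*$, the first probability is at most half the second if $\alpha>0$, and at least twice the second if $\alpha<0$. This proves (8).

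By A.1, $E(|y^TZ|^\gamma\mid X)\ge c|y|^\gamma$ for $y\in\mathbb R^d$. Consequently

$$M:=E\{\Lambda^\gamma I(X\in S,\ \Lambda>C_0r/c_*)\}\ge c\operatorname{dist}(v_0,v)-Cr^\gamma\operatorname{vol}(S).$$

By (8) and Bernstein's inequality, the sample mean of $T$ is nonnegative with probability at most $e^{-cnM}$. A union bound shows that $\operatorname{rad}(v_0)$ obeys the asserted bound. Since $T_{v_1v_2}=-T_{v_2v_1}$, we have $\operatorname{dist}(\hat v,v_0)\le\max\{\operatorname{rad}(\hat v),\operatorname{rad}(v_0)\}=\operatorname{rad}(v_0)$. □

**Lemma 3** *If $C_*$ is large enough, then with probability at least $1-C/n$,*

$$|\tilde\theta-\theta|\le C\rho,\qquad \sup_{|u|\le1/2}|\tilde g-g|\le C\rho,\qquad \sup_{|u|\le1/2}|\tilde g'-g'|\le C\rho^{1/2}. \tag{9}$$

*Proof* In Step 1, $\log|\mathcal N|\le C\rho^{-1/s}\le Cn\rho^\gamma$. By Lemma 2, the selected function satisfies

$$\int_{\mathbb B}|g_1(x^T\tilde\theta)-g(x^T\theta)|^\gamma dx\le C\rho^\gamma. \tag{10}$$

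Assume $\tilde\theta\ne\theta$. Let $y$ have small constant length $c_1$ and the direction of $\theta-(\theta^T\tilde\theta)\tilde\theta$. Then $y^T\tilde\theta=0$ and

$$y^T\theta=\tfrac12c_1|\theta+\tilde\theta|\,|\theta-\tilde\theta|\ge c_1c_0|\theta-\tilde\theta|.$$

Choose $|u_0|\le1/4$ with $|g'(u_0)|\ge c_0$, and let $|x-u_0\theta|\le c_1$. Replacing $x$ by $x+y$ leaves $g_1(x^T\tilde\theta)$ unchanged. Since $g'$ is Lipschitz, it changes $g(x^T\theta)$ by at least $c|\tilde\theta-\theta|$. The left side of (10) is thus at least $c|\tilde\theta-\theta|^\gamma$, which proves the first bound.

Now condition on part 1. On an interval $I$ of Step 2, the Taylor polynomial of $g$ approximates $g$ within $CH^s\le C\rho$ and $g'$ within $C\rho/H$. Hence Lemma 2 applies with $r=C_*\rho$, $\log|\mathcal N|\le C\log n$ and $\operatorname{vol}(S)\asymp H$.

Since $\log n/n\asymp\rho^\gamma H$, the difference $\pi_I$ between the selected polynomial and the Taylor polynomial satisfies $\int_I|\pi_I|^\gamma\le C\rho^\gamma H$. Equivalence of quasi-norms on polynomials of degree at most $k$ gives $|\pi_I|\le C\rho$ and $|\pi_I'|\le C\rho/H\le C\rho^{1/2}$ on $I$. A union bound over the intervals completes the proof. □

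**Lemma 4** *Treat $(\tilde\theta,\tilde g)$ in Step 3 as nonrandom and satisfying (9). Then, uniformly over these values and over A.1–A.3,*

$$\theta^{\rm new}-\theta=Q\hat J^{-1}(\mathbb P_4-P)(\varphi_n\hat R)+O_p(\rho^{1/2}|\tilde\theta-\theta|)+o_p(\delta), \tag{11}$$

*and the first term is $O_p(\delta)$. For a fixed law, $\mathcal G$ has rank $p-1$, and the first term equals $\mathcal G^+(\mathbb P_4-P)\{\varphi_n(\varepsilon)R\}+o_p(\delta)$.*

*Proof* (i) *Orders of magnitude.* Put $e=1/(2s)$ if $\alpha\le1$, and $e=(\alpha-1+2/s)/(\alpha+3)$ if $\alpha>1$. Then $0<e<1$. Up to logarithmic factors, $n$, $\delta$, $b$ and $h$ equal $\rho^{-\gamma-1/s}$, $\rho^{1+e}$, $\rho^e$ and $\rho^{(1+e)/s}$, respectively. Moreover,

$$\gamma>e(2+\alpha+1/s),\qquad \gamma+1/s>e(3+\alpha).$$

For nonzero $\alpha\le1$, the first inequality reads $(2s-1)(1+\alpha)>1+1/s$, which holds because $s\ge2$ and $\alpha>-1/2$. The second follows from $\gamma>1/s$. Both are immediate for $\alpha=0$. For $\alpha>1$ they follow from $e(3+\alpha)\le\alpha$.

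With $\zeta^2=\log n/(nhb^{1+\alpha})$, we obtain

$$\rho^2+\rho b+h^s+\rho\zeta^2+\rho(nb^{1+\alpha})^{-1/2}=o(\delta),\qquad \delta=o(\rho),\qquad \rho=o(\min\{b,\ell\}). \tag{12}$$

For $\alpha\ne0$ we also have $n\ell^{3+\alpha}\to0$, that is, $\ell^2=o(\delta)$.

(ii) *Conditional moments.* On the slab $|\tilde u|\le1/2$, the error $\Delta=\tilde q-q$ is $O(\rho)$. By (4) and A.3, uniformly on the slab,

$$E(\varphi_n\mid w)=-a(w)\Delta+o(\delta),\qquad \bar a(w):=E(\chi_n\mid w)=a(w)+O(b). \tag{13}$$

The first remainder is $O(\ell^2)$ if $\alpha\ne0$ and $O(\rho^2)$ if $\alpha=0$. Also $E(\varphi_n^2\mid w)\le C\ell^{1-\alpha}$, and both $|\chi_n|$ and $E(\chi_n^2\mid w)$ are at most $Cb^{-1-\alpha}$.

(iii) *The projection.* Let $A_j=E\hat A_j$, $B_j=E\hat B_j$, $\Pi_j=A_j^{-1}B_j$ and $R^0=\tilde D-\sum_j\Pi_j^TVI_j$. By A.1 and (13), $A_j\succeq chI$ and $|\Pi_j|\le C$. Bernstein's inequality gives, with probability tending to one,

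$$\max_j\{|\hat A_j-A_j|+|\hat B_j-B_j|\}\le Ch\zeta,\qquad \max_j|\hat\Pi_j-\Pi_j|\le C\zeta. \tag{14}$$

Since $\hat J=\mathbb P_3(\chi_n\tilde D\tilde D^T)-\sum_j\hat\Pi_j^T\hat B_j$, we get $\hat J=J+o_p(1)$, where $J=P(\bar aR^0R^{0T})$.

For a unit vector $y$, we can write $y^TR^0=\{\tilde g'(\tilde u)x^TQy-\mu(\tilde u)\}^Tz$ for some function $\mu$. Use A.1 to bound the expectation below by an integral over $\mathbb B$. Reflection in the direction $Qy$ removes the cross term, so

$$y^TJy\ge c\int_{\mathbb B\cap\{|\tilde u|\le1/2\}}|\tilde g'(\tilde u)|^2(x^TQy)^2dx\ge c$$

by A.2 and (9). Hence $\hat J^{-1}=O_p(1)$. The variance bound in (ii) now shows that the first term of (11) is $O_p(\delta)$.

(iv) *The expansion.* Put $y_0=Q^T(\tilde\theta-\theta)$, so that $\tilde\theta-\theta=Qy_0+O(\rho^2)$. On bin $j$, Taylor expansion of $g$ and (9) give

$$\Delta=L+O(h^s+\rho^2+\rho^{1/2}|\tilde\theta-\theta|),\qquad L=\tilde D^Ty_0+V^T\mu_j,\qquad |\mu_j|\le C\rho .$$

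By (12) and (13),

$$P(\chi_n\hat RL)+P(\varphi_n\hat R)=O_p(\rho^{1/2}|\tilde\theta-\theta|)+o_p(\delta).$$

The normal equations $\mathbb P_3(\chi_n\hat RV^TI_j)=0$ imply $\hat Jy_0=\mathbb P_3(\chi_n\hat RL)$. Furthermore,

$$(\mathbb P_3-P)(\chi_n\hat RL)=(\mathbb P_3-P)(\chi_nR^0L)-\sum_j(\hat\Pi_j-\Pi_j)^T\{(\hat A_j-A_j)\mu_j+(\hat B_j-B_j)y_0\}.$$

The first term on the right is $O_p\{\rho(nb^{1+\alpha})^{-1/2}\}$. The sum is $O_p(\rho\zeta^2)$ by (14). Both are $o_p(\delta)$, and therefore

$$\hat Jy_0+\mathbb P_4(\varphi_n\hat R)=(\mathbb P_4-P)(\varphi_n\hat R)+O_p(\rho^{1/2}|\tilde\theta-\theta|)+o_p(\delta).$$

The increment in (6) is $O_p(\rho)$ and orthogonal to $\tilde\theta$. Normalization thus changes (6) by $O_p(\rho^2)$, and (11) follows.

(v) *The limit.* We show that $QR^0\to R$ in $L^2$. Coordinatewise, $QR^0$ is the residual of $Q\tilde D$ after orthogonal projection, with weight $\bar a$, on the span $\mathcal S_n$ of the coordinates of the $VI_j$. By (9),

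$$Q\tilde D\to(I-\theta\theta^T)D\,I(|U|\le1/2)=R+M(U)Z$$

in $L^2$, for a bounded matrix function $M$ supported in $[-1/2,1/2]$. Approximating $M$ by continuous functions shows that the distance from $M(U)Z$ to $\mathcal S_n$ tends to zero.

By A.1, the projection of $R$ has norm at most $C\|E(aRZ^T\mid X^T\tilde\theta)\|_2+o(1)$. This conditional expectation is bounded, and it vanishes at $\tilde\theta=\theta$. Its $L^1$ norm is the $L^1$ norm of the marginal, in direction $\tilde\theta$, of the integrable function $E(aRZ^T\mid X=x)f_X(x)$, where $f_X$ is the density of $X$. Rotations act continuously on $L^1(\mathbb R^p)$, so this norm tends to zero. Hence $QR^0\to R$.

It follows that $QJQ^T\to\mathcal G$. Since $J\succeq cI$, the limit has rank $p-1$, and $Q\hat J^{-1}Q^T\to\mathcal G^+$ in probability. Because $\Delta=o(\ell)$, we have $E[\{\varphi_n(\varepsilon-\Delta)-\varphi_n(\varepsilon)\}^2\mid w]=o(\ell^{1-\alpha})$ uniformly on the slab. Together with (14), this gives

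$$P|\varphi_n(\varepsilon-\Delta)Q\hat R-\varphi_n(\varepsilon)R|^2=o_p(\ell^{1-\alpha}).$$

Chebyshev's inequality, conditional on part 3, proves the last assertion. □

*Proof of Theorem 1* By Lemmas 3 and 4, Step 3 has error $O_p(\delta+\rho^{3/2})=o_p(\rho)$. Lemma 4 therefore applies again in Step 4. Its middle term is now $O_p(\rho^{1/2}\delta+\rho^2)=o_p(\delta)$.

Each of the six estimates is thus uniformly within $O_p(\delta)$ of $\theta$. They are unit vectors, so their average has length $1-O_p(\delta^2)$. This proves the uniform rate. For a fixed law it also gives

$$\hat\theta-\theta=\mathcal G^+(\mathbb P-P)\{\varphi_n(\varepsilon)R\}+o_p(\delta),$$

where $\mathbb P$ is the empirical measure of the six parts together.

The covariance of $\varphi_n(\varepsilon)R$, divided by $\ell^{1-\alpha}$, tends to $\sigma^2\mathcal G$ if $\alpha\ne0$ and equals $\tau(1-\tau)\mathcal G_0$ if $\alpha=0$. After division by $n\delta$, each summand is bounded by $C(n\ell^{1+\alpha})^{-1/2}\to0$. The Lindeberg theorem gives (7). The order of $\delta$ follows from its definition. □

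The lower bound for nonzero $\alpha<1$ rests on the fact that averaging over a random $g$ makes the experiment regular in $\theta$. In the next two lemmas, $-1/2<\alpha<1$ and $\alpha\ne0$.

To justify differentiation we use the densities $f(t)=c_\eta\langle t\rangle^\alpha a^*(t)$, where $\langle t\rangle=(t^2+\eta^2)^{1/2}$ and $0<\eta\le1$. The normalizing constants are bounded above and below, and $f\to f^*$ in $L^1$ as $\eta\to0$. All constants below are free of $\eta$. Let $\xi_1,\xi_2$ be independent, with a fixed even smooth density $\pi$ supported in $[-1,1]$.

**Lemma 5** *Let $\eta\le A\le1$ and $|t|\le1$. Define*

$$\underline f(y)=\exp E\log f\{y-A(\xi_1+t\xi_2)\},\qquad K(x,\bar x)=\int\frac{f(y-x)f(y-\bar x)}{\underline f(y)}\,dy .$$

*For distinct $x,\bar x\in[-2A,2A]$,*

$$K\le1+CA^{1+\alpha},\qquad |\partial_1K|+|\partial_2K|\le CA^\alpha\{1+|(x-\bar x)/A|^{2\alpha}\}.$$

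*Proof* The variable $A(\xi_1+t\xi_2)$ is symmetric and bounded by $2A$. Its density is at most $C/A$, with derivative at most $C/A^2$ in absolute value. Since the logarithm is locally integrable,

$$\underline f(y)\asymp A^\alpha,\qquad |(\log\underline f)'(y)|\le C/A,\qquad |y|\le4A .$$

For $|y|>4A$, put $m(y)=1+1/|y|$. Taylor expansion of $\log f$ and symmetry give

$$\underline f(y)=f(y)\{1+O(A^2m^2)\},\quad f(y-x)=f(y)\{1+O(Am)\},\quad |f'(y-x)|\le Cf(y)m .$$

Also $\int_{|y|>4A}fm^2\le CA^{\alpha-1}$. Now

$$K-1=\int\frac{\{f(y-x)-\underline f\}\{f(y-\bar x)-\underline f\}}{\underline f}\,dy+\int(f-\underline f)\,dy .$$

By the preceding bounds, the region $|y|>4A$ contributes $O(A^{1+\alpha})$. So does the region $|y|\le4A$, by the Cauchy–Schwarz inequality and $2\alpha>-1$. This proves the first assertion.

Put $G(y)=f(y-\bar x)/\underline f(y)$. Since $\int f'=0$,

$$\partial_1K=-\int f'(y-x)\{G(y)-1\}\,dy.$$

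Let $r=|x-\bar x|/2$ and $z=\langle r\rangle/A\le C$. We split the integral into three regions.

The region $|y|>4A$ contributes $O(A^\alpha)$.

On $|y-x|\le r$, we have $G\le Cz^\alpha$ and $|G'|\le Cz^\alpha/\langle r\rangle$. Adding and subtracting $G(x)$ bounds the contribution by

$$|G(x)-1|\,|f(r)-f(-r)|+\frac{Cz^\alpha}{\langle r\rangle}\int_{-r}^r|yf'(y)|\,dy\le CA^\alpha(z^\alpha+z^{2\alpha}).$$

On the rest of $|y|\le4A$, the integrand is at most $C\langle y-x\rangle^{\alpha-1}(1+A^{-\alpha}\langle y-\bar x\rangle^\alpha)$. If $\alpha>0$, its integral is $O(A^\alpha)$. If $\alpha<0$, splitting at $|y-\bar x|=\langle r\rangle$ gives the bound $CA^\alpha(z^\alpha+z^{2\alpha})$.

Finally, $z^\alpha+z^{2\alpha}\le C\{1+(r/A)^{2\alpha}\}$. The bound for $\partial_2K$ follows by symmetry. □

**Lemma 6** *Let $\varepsilon_1,\dots,\varepsilon_N$ be independent with density $f$, and independent of $(\xi_1,\xi_2)$. Observe*

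$$Y_i=A_i(\xi_1+t_i\xi_2)+\nu\beta_i(\xi_2)+\varepsilon_i,$$

*where $\eta\le A_i\le\rho_0\le1$, $|t_i|\le1$, $|\beta_i|\le\delta_0$, and $\beta_i=0$ unless $A_i=\rho_0$. Put $\lambda=\rho_0^{1+\alpha}$. The Fisher information for $\nu$ at $\nu=0$ is at most*

$$C(\delta_0/\rho_0)^2(1+C\lambda)^N\Big\{N\lambda+\lambda^2\sum_{i\ne l}(1+|t_i-t_l|^{2\alpha})\Big\}. \tag{15}$$

*Proof* Let $\underline f_i$ and $K_i$ be the functions of Lemma 5 for $(A_i,t_i)$. By Jensen's inequality, the joint density of the $Y_i$ at $\nu=0$ is at least $\prod_i\underline f_i(y_i)$.

Use this bound in the denominator of the information, and expand the square in the numerator with an independent copy $\bar\xi$ of $\xi$. The information is then at most

$$E\Big[\sum_{i\ne l}\beta_i\bar\beta_l\,\partial_1K_i\,\partial_2K_l\prod_{j\ne i,l}K_j+\sum_i\beta_i\bar\beta_i\,\partial_1\partial_2K_i\prod_{j\ne i}K_j\Big].$$

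Here $\bar\beta_i=\beta_i(\bar\xi_2)$, and $K_i$ is evaluated at $A_i(\xi_1+t_i\xi_2)$ and $A_i(\bar\xi_1+t_i\bar\xi_2)$.

In a nonzero term of the second sum, $\partial_1\partial_2K_i$ is $\rho_0^{-1}$ times the derivative of $\partial_2K_i$ with respect to $\xi_1$. Integrate by parts in $\xi_1$, on which $\beta_i$ does not depend. The derivative falls either on $\pi$, or on one factor $K_l$, giving $A_l\partial_1K_l$. Only first derivatives remain, and they belong to distinct factors.

Put $\omega_i=1+|\xi_1-\bar\xi_1+t_i(\xi_2-\bar\xi_2)|^{2\alpha}$. Lemma 5 gives $K_i\le1+C\lambda$ and $A_i(|\partial_1K_i|+|\partial_2K_i|)\le C\lambda\omega_i$. Since $2\alpha>-1$, the Lebesgue integrals over $[-1,1]^4$ satisfy

$$\int\omega_i\le C,\qquad \int\omega_i\omega_l\le C(1+|t_i-t_l|^{2\alpha}).$$

For the second bound, integrate first in $\xi_2$ with $\xi_1+t_i\xi_2$ held fixed. These estimates give (15). □

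*Proof of Theorem 2* We use Le Cam's method (Tsybakov 2009, Chapter 2). Consider two mixtures of admissible sample laws, with indices $\theta^*$ and $\theta^\dagger\in\Theta$ at distance $\delta_0$. If their Hellinger distance $\|\sqrt{p_0}-\sqrt{p_1}\|_2$ is at most $1/2$, so is their total variation distance. Every estimator then errs by at least $\delta_0/2$ with probability at least $1/4$ under some component.

Fix a smooth function $B$ with values in $[0,1]$, equal to one on $[-2/3,2/3]$ and supported in $(-5/6,5/6)$. The constants $c_1,c_2$ below are small.

*Case $-1/2<\alpha<1$, $\alpha\ne0$.* Put

$$H_0=n^{-1/\{s(1+\alpha)+1\}},\qquad \rho_0=c_1H_0^s,\qquad \delta_0=c_2\rho_0H_0^{1/2}.$$

Then $\delta_0\asymp n^{-\kappa}$, and $nH_0\lambda\le1$ for $\lambda=\rho_0^{1+\alpha}$. Obtain a random function $g_\xi$ by adding

$$\rho_0\sum_{j\in\mathbb Z}B(u/H_0-j)\{\xi_{1j}+\xi_{2j}(u/H_0-j)\}$$

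to the first coordinate of $g^*$. The coefficients are independent with density $\pi$. For small $c_1$ and large $n$, every $g_\xi$ satisfies A.2. The errors are independent of everything else and have density $f^*$.

Write $u_i=X_i^T\theta^*/H_0$ and $u_i^\dagger=X_i^T\theta^\dagger/H_0$. Their difference tends to zero uniformly. Observation $i$ belongs to *window* $j$ if $|u_i-j|<1$, and to *core* $j$ if $u_i-j\in[-1/2,1/2)$.

We pass from the mixture with index $\theta^*$ to the mixture with index $\theta^\dagger$ in two stages. The first stage changes the index for the observations in even cores, and the second does so for those in odd cores.

In either stage, condition on the covariates and on the coefficients of the other parity. The windows of the parity being changed are disjoint, and each involves only its own pair $(\xi_{1j},\xi_{2j})$. They are therefore independent. The conditional squared Hellinger distance is at most the sum of the squared distances for these windows.

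Fix such a window $j$. Move the locations of its core observations linearly from their old values to their new values, with parameter $\nu\in[0,1]$. After subtraction of known constants, the model near each $\nu$ has the form of Lemma 6, as follows.

- In the core, $A_i=\rho_0$ and $t_i=(1-\nu)u_i+\nu u_i^\dagger-j$. The velocity is $\beta_i=\{g_\xi(X_i^T\theta^\dagger)-g_\xi(X_i^T\theta^*)\}^TZ_i=O(\delta_0)$. It is free of $\xi_{1j}$, because $B=1$ at both arguments.
- Outside the core, $\beta_i=0$ and $A_i=\rho_0B(t_i)$, where $t_i$ is $u_i-j$ or $u_i^\dagger-j$ according to the stage. Observations with $A_i=0$ can be omitted.

Replace $f^*$ by $f$, with $\eta\le\min_iA_i$. The squared Hellinger distance between the ends of the path is at most one quarter of the integral of the information over $\nu$. The bound (15) is free of $\eta$, so the resulting Hellinger bound holds for $f^*$ on letting $\eta\to0$.

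Now average over the covariates. Restricted to the window, each $t_i$ has a density at most $CH_0$. Hence $E(1+C\lambda)^N\le\exp(CnH_0\lambda)\le C$, and the same is true with one or two observations removed. By independence and $2\alpha>-1$, the mean of (15) is at most

$$C(\delta_0/\rho_0)^2\{nH_0\lambda+(nH_0\lambda)^2\}\le Cc_2^2H_0 .$$

There are at most $C/H_0$ windows, and integrating out the conditioned coefficients cannot increase the distance. Each stage therefore has squared Hellinger distance at most $Cc_2^2$. The triangle inequality and a small $c_2$ complete this case.

In the remaining cases take $g=g^*$, and put $\beta(w)=\{g^*(x^T\theta^\dagger)-g^*(x^T\theta^*)\}^Tz=O(\delta_0)$.

*Cases $\alpha=0$ and $\alpha=1$.* Use errors with density $f^*$. Split the Hellinger integral at $|y|=2|\beta|$ and use $|(\log f^*)'(y)|\le\alpha/|y|+C$. The squared distance between $f^*$ and its translate by $\beta$ is $O(\delta_0^2)$ if $\alpha=0$, and $O\{\delta_0^2\log(1/\delta_0)\}$ if $\alpha=1$. It suffices to take $\delta_0=c_2r_n$.

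*Case $\alpha>1$.* Put $\ell_0=n^{-1/(3+\alpha)}$ and $\delta_0=c_2\ell_0^2$. Let $\varepsilon^*$ have density $f^*$, independently of $W$. Let $Y-g^*(X^T\theta^*)^TZ$ equal $\varepsilon^*$ under the first law, and

$$\varepsilon^*+\beta(W)B(\varepsilon^*/\ell_0)$$

under the second. For large $n$ this transformation is increasing and sends zero to $\beta(W)$. The second law therefore satisfies (1) with index $\theta^\dagger$.

By a change of variables, its factor $a(t,w)$ equals $a^*(t)$ for $|t|\le\ell_0/2$, and equals $a^*(t)\{1+O(c_2\ell_0)\}$ elsewhere. So A.3 holds for small $c_2$.

The two conditional densities of $Y-g^*(X^T\theta^*)^TZ$ are translates of each other on $|y|\le\ell_0/2$. Their ratio is $1+O(\delta_0/\ell_0)$ on $\ell_0/2<|y|<\ell_0$, and they agree elsewhere. Since $\int_{|y|\le\ell_0}\{(\sqrt{f^*})'\}^2\le C\ell_0^{\alpha-1}$, the squared Hellinger distance between the sample laws is at most $Cn\delta_0^2\ell_0^{\alpha-1}=Cc_2^2$. □

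*Proof of Theorem 3* Suppose that $\bar q$ is computed from other parts of the sample, and that $|\bar q-q|\le r=o(t)$ when $|x|\le1/2$. By A.3, the mean of $N(t)$ is proportional to $nt^{1+\alpha}\{1+O(t+r/t)\}$ as $t\to0$. Its variance is at most its mean. Hence, if $nt^{1+\alpha}\to\infty$,

$$\bar\alpha(\bar q,t)-\alpha=O_p\{t+r/t+(nt^{1+\alpha})^{-1/2}\}. \tag{16}$$

The check loss differences over $\Theta\times\mathcal H$ are uniformly bounded and have a finite bracketing integral. Their empirical means are therefore uniformly within $O_p(n^{-1/2})$ of their expectations (van der Vaart and Wellner 1996, Theorem 2.14.2). So the excess risk of the minimizer $\bar q$ is $O_p(n^{-1/2})$.

By A.3, boundedness and $\alpha<1$, this excess risk is at least $cP|\bar q-q|^3$. The coefficient functions are uniformly Lipschitz, so A.1 gives

$$\sup_{|x|\le1/2,\,|z|\le C_0}|\bar q-q|=O_p(n^{-1/(2p+6)}).$$

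By (16), $\alpha_1-\alpha=O_p(n^{-1/(4p+12)})$. If $\alpha=0$, the procedure uses the true exponent with probability tending to one, and the proof of Theorem 1 applies.

Let $\alpha\ne0$. With probability tending to one, $\alpha_1$ has the correct sign and is not set to zero. The ratios of $\rho,\ell,\delta,b,H,h$ to their values under known $\alpha$ tend to one in probability.

The requirements on $c_*$ and $C_*$ are locally uniform in $\alpha\ne0$. Choose them as continuous functions of the exponent that meet these requirements with a factor of two to spare. For bounded $x\ge0$, we have $x^{1+\alpha_1}\le Cx^{1+\alpha}+1/n$, and conversely. Using $\alpha_1$ in $\operatorname{dist}$ thus changes the bound of Lemma 2 only by a constant factor. Consequently (9) holds.

A second application of (16) gives

$$\alpha_2-\alpha=O_p(\rho^{1/2}+\rho^{\gamma/4+1/(2s)}).$$

Up to logarithmic factors $\delta/\rho=\rho^{1/(2s)}$. Hence $\rho|\alpha_2-\alpha|\log n=o_p(\delta)$.

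The function

$$x\mapsto\int\varphi_{\alpha_2}(t-x)(|t|^\alpha-|t|^{\alpha_2})\,dt$$

vanishes at zero, by oddness, and has derivative $O(|\alpha_2-\alpha|)$ on $[-1,1]$. Also $\ell^{\alpha-\alpha_2}$ and $b^{\alpha-\alpha_2}$ equal $1+O(|\alpha_2-\alpha|\log n)$. The two remainders in (13) therefore increase by $O(\rho|\alpha_2-\alpha|\log n)$ and $O(|\alpha_2-\alpha|\log n)$, respectively. Each contributes $o_p(\delta)$ in part (iv) of the proof of Lemma 4.

Part (v) remains valid, with the score at the true exponent in its conclusion, because $\varphi_{\alpha_2}\to\varphi_\alpha$ in $C^1$ by Lemma 1. The proof of Theorem 1 now applies with nine parts in place of six. □

## References

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, *42*, 273–325.

Chernozhukov, V., Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica*, *72*, 1445–1480.

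Hall, P. (1982). On estimating the endpoint of a distribution. *The Annals of Statistics*, *10*, 556–568.

Ibragimov, I. A., Has'minskii, R. Z. (1981). *Statistical estimation: Asymptotic theory*. New York: Springer.

Jirak, M., Meister, A., Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *The Annals of Statistics*, *42*, 1970–2002.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *The Annals of Statistics*, *26*, 755–770.

Kong, E., Xia, Y. (2012). A single-index quantile regression model and its estimation. *Econometric Theory*, *28*, 730–768.

Li, J., Lv, J. (2018). High-dimensional varying index coefficient quantile regression model. arXiv:1809.00826.

Luo, R., Baek, S., Ma, Y. (to appear). Locally efficient estimators for partially linear single index quantile regression. *Statistica Sinica*. doi:10.5705/ss.202025.0456.

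Ma, S., He, X. (2016). Inference for single-index quantile regression models with profile optimization. *The Annals of Statistics*, *44*, 1234–1268.

Pickands, J. (1975). Statistical inference using extreme order statistics. *The Annals of Statistics*, *3*, 119–131.

Pólya, G., Szegő, G. (1931). Über den transfiniten Durchmesser (Kapazitätskonstante) von ebenen und räumlichen Punktmengen. *Journal für die reine und angewandte Mathematik*, *165*, 4–49.

Reiß, M., Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli*, *23*, 1022–1055.

Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. *Econometrica*, *56*, 931–954.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *The Annals of Statistics*, *14*, 1139–1151.

Smith, R. L. (1994). Nonregular regression. *Biometrika*, *81*, 173–183.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

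van der Vaart, A. W., Wellner, J. A. (1996). *Weak convergence and empirical processes*. New York: Springer.

Wu, T., Yu, K., Yu, Y. (2010). Single-index quantile regression. *Journal of Multivariate Analysis*, *101*, 1607–1621.

Xia, Y., Li, W. K. (1999). On single-index coefficient regression models. *Journal of the American Statistical Association*, *94*, 1275–1285.

Zhao, W., Lian, H., Liang, H. (2017). Quantile regression for the single-index coefficient model. *Bernoulli*, *23*, 1997–2027.

Zhao, W., Zhang, R., Lv, Y., Liu, J. (2017). Quantile regression and variable selection of single-index coefficient model. *Annals of the Institute of Statistical Mathematics*, *69*, 761–789.
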